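# Individual and Simultaneous Diagonalization of Third-Order Cumulant Slices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simultaneous third-order tensor diagonalization (STOTD) performs independent component analysis by seeking one rotation for all third-order slices of a fourth-order cumulant. We ask how much the least-squares fit improves when every slice may use its own rotation. For the matrix slices of JADE, the residual would vanish. We prove that for third-order slices, averaged over a Gaussian slicing direction, it decreases by at most a universal factor. This holds for every real or complex tensor with the symmetries of a fourth-order cumulant, with no assumption on dimension, kurtoses, or noise. A number of random slices that does not depend on the dimension therefore determines the optimal STOTD residual up to a constant factor, with high probability. For real symmetric tensors, the result extends to all higher orders, with a factor depending only on the order. The factor given by the proof is very large. For infinitesimal perturbations of a real model with nonzero kurtoses, the best factor is exactly 2.

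**Index Terms**—Higher order statistics, independent component analysis, multilinear algebra, random projection, simultaneous diagonalization.

## I. INTRODUCTION

After prewhitening, the model of *independent component analysis* (ICA) reads

$$Z=QX+V, \tag{1}$$

where $X$ has $J$ independent components, $Q$ is orthogonal (unitary), and $V$ is noise. Ideally, the fourth-order cumulant $\mathcal C$ of $Z$ is diagonal in the basis formed by the columns of $Q$. In practice it can only be diagonalized approximately. Comon [2] fits the whole tensor, and JADE [3] fits its matrix slices. The STOTD method of De Lathauwer, De Moor, and Vandewalle [1] fits its third-order slices, by maximizing

$$f=\sum_{j,l}|\mathcal C_{jjjl}|^2 \tag{2}$$

over all orthonormal bases.

Two observations in [1] suggest a question. A generic third-order tensor cannot be diagonalized, whereas under the ideal model all linear combinations of the third-order slices are diagonalized by one matrix. The STOTD residual thus has two possible causes: the slices may resist diagonalization, or they may disagree about the rotation. *Can the second cause dominate the first?* For the Hermitian matrix slices of JADE, it is the only cause. We show that for STOTD it never outweighs the first by more than a universal factor.

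Section II states this result. Section III reduces it to three estimates, extends it to real tensors of higher order, and examines the constant. The technical proofs are in Appendix A.

The closest earlier work is of two kinds. The first concerns exact diagonalizability. Robeva [4] found quadratic equations for real diagonalizable tensors, and Boralevi *et al.* [5] proved them sufficient. The real, zero-residual case of our theorem follows from these equations by polarization. Koiran and Saha [6] test exact nonorthogonal diagonalizability on three random matrix slices. The second kind concerns recovery under perturbation, by random projections [7], [8] or by other means [9], [10]. There, a nearby diagonalizable model is assumed. Here its existence is the conclusion, with an error bound that is linear and free of the dimension. We know of no earlier bound of this type. The local-to-global viewpoint is borrowed from the testing of codes, where averaged commutator estimates play a similar role [11]. The rounding in Lemma 3 is akin to the orthogonalization of approximate measurements [12].

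## II. THE COST OF A COMMON ROTATION

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Norms are Frobenius norms unless stated otherwise, and "basis" means orthonormal basis of $\mathbb F^J$. We call $\mathcal C\in\mathbb F^{J\times J\times J\times J}$ *cumulant-like* if it is invariant under all index permutations (real case), or if

$$\mathcal C_{ijkl}=\mathcal C_{ljki}=\mathcal C_{ikjl}=\mathcal C_{jilk}^* \tag{3}$$

(complex case). These are the symmetries of $\mathrm{Cum}\{Z,Z^*,Z^*,Z\}$ and of its sample estimate.

Write $q^{[2]}=qq^H$, $q^{[3]}=q\circ q^*\circ q^*$, and $q^{[4]}=q\circ q^*\circ q^*\circ q$, where $\circ$ is the outer product. For real $q$, let $q^{[n]}$ be its $n$th outer power. Given a basis $Q=(q_i)$ and a tensor $\mathcal T$ of order $n$, let $\mathrm{off}_Q\mathcal T$ be the component of $\mathcal T$ orthogonal to all $q_i^{[n]}$. The residual of maximal diagonalization is

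$$\delta(\mathcal T)=\min_Q\|\mathrm{off}_Q\mathcal T\|^2 .$$

The slice of $\mathcal C$ in direction $a$ is $\mathcal C(a)_{ijk}=\sum_l\mathcal C_{ijkl}a_l^*$. Let $a$ be standard Gaussian, circular if $\mathbb F=\mathbb C$, and define

$$\delta_{\rm sim}=\min_Q\,\mathrm E\,\|\mathrm{off}_Q\mathcal C(a)\|^2,\qquad 
\delta_{\rm ind}=\mathrm E\,\min_Q\|\mathrm{off}_Q\mathcal C(a)\|^2 . \tag{4}$$

The first expectation equals $\sum_l\|\mathrm{off}_Q\mathcal C(e_l)\|^2$. Hence $\delta_{\rm sim}=\|\mathcal C\|^2-\max f$ is the optimal STOTD residual. The quantity $\delta_{\rm ind}$ is the mean total residual when the $J$ slices along a uniformly random basis are diagonalized separately.

*Theorem 1 (Individual Versus Simultaneous Diagonalization):* There is an absolute constant $K$ such that, for every $J$ and every real or complex cumulant-like tensor $\mathcal C$,

$$\delta_{\rm ind}\le\delta_{\rm sim}\le\delta(\mathcal C)\le K\,\delta_{\rm ind}. \tag{5}$$

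*Proof:* The first inequality is clear from (4). The second holds because a tensor that is diagonal in some basis has slices that are diagonal in that basis. The third is proved in Section III-B. ■

Since (5) is multiplicative, it remains informative when the residual is an arbitrarily small part of $\|\mathcal C\|^2$. It also allows the fit of a diagonal model to be assessed from a bounded number of slices.

*Corollary 1:* Let $a_1,\dots,a_m$ be independent standard Gaussian vectors. With probability at least $1-12K^2/m$,

$$\frac{\delta(\mathcal C)}{2K}\le\frac1m\sum_{r=1}^m\delta(\mathcal C(a_r))\le\frac32\,\delta(\mathcal C).$$

*Proof:* Let $\mathcal R$ be the off-diagonal part of $\mathcal C$ in an optimal basis. Then $\delta(\mathcal C(a))\le\|\mathcal R(a)\|^2$, and this Gaussian quadratic form has second moment at most $3\delta(\mathcal C)^2$. Apply Chebyshev's inequality and (5). ■

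These statements compare globally optimal values. They do not assert that the best rotation for one slice is nearly optimal for $\mathcal C$, or that a Jacobi iteration finds either optimum.

## III. FROM ONE SLICE TO ALL SLICES

### A. Basic Idea

For a third-order tensor, let $\mathcal T[b]$ be the matrix with entries $\sum_k\mathcal T_{ijk}b_k$. The symmetries of $\mathcal C$ give

$$\mathcal C(a)[b]=\big(\mathcal C(b)[a]\big)^H. \tag{6}$$

Any two third-order slices therefore share a matrix slice. A polarization identity turns this into approximate agreement between their bases.

The main obstacle is that source $k$ enters the slice with its kurtosis multiplied by a Gaussian coordinate $a_k$. When $J$ is large, every typical slice nearly misses some sources, and its basis may be wrong on them. Discarding those sources would cost a fraction of $\|\mathcal C\|^2$, which can be far more than $\delta(\mathcal C)$.

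We therefore start from a basis that is optimal for $\mathcal C$. We keep it where $|a_k|$ is small, which costs only a small fraction of the *residual*. Elsewhere we replace it using the basis of the slice. If $\delta_{\rm ind}$ were much smaller than $\delta(\mathcal C)$, the result would beat the optimum.

### B. Three Estimates

Let $a\mapsto Q_a=(q_i)$ be any measurable choice of bases, not necessarily optimal. Write

$$\mathcal C(a)=\mathcal D_a+\mathcal E_a,\qquad \mathcal D_a=\sum_i\lambda_iq_i^{[3]},\qquad \mathcal E_a=\mathrm{off}_{Q_a}\mathcal C(a).$$

Adjusting the signs (phases) of the $q_i$, we assume $\lambda_i\ge0$. Let $\mathcal R$ be the off-diagonal part of $\mathcal C$ in the canonical basis, and put

$$\epsilon=\mathrm E\|\mathcal E_a\|^2,\qquad \sigma=\|\mathcal R\|^2+\epsilon .$$

The symbol $\lesssim$ denotes inequality up to an absolute factor.

Let $c$ be an independent copy of $a$. Primes denote the objects associated with $c$. Put $p_{ij}=|q_i^Hq_j'|^2$ and $\pi_{ij}=p_{ij}(1-p_{ij})$. All $\pi_{ij}$ vanish exactly when the two bases agree up to order and phase.

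*Lemma 1 (Agreement of Two Slices):* We have

$$\Gamma:=\mathrm E\sum_{i,j}\min(\lambda_i,\lambda_j')^2\,\pi_{ij}\lesssim\epsilon^{1/14}\sigma^{13/14}.$$

For a basis $Q$ and a set $A\subseteq\{1,\dots,J\}$, define a partial JADE residual

$$\Phi(Q,A)=\sum_{k\in A}\sum_l\|\mathrm{off}_Q\,\mathcal C_{::kl}\|^2,$$

where $\mathcal C_{::kl}$ is the matrix obtained by fixing the last two indices. For a tensor of higher order, $l$ stands for all indices after the third.

*Lemma 2 (Sources Seen by a Slice):* Let $0<\tau\le1/2$ and $A_a=\{k:|a_k|\ge\tau\}$. Then

$$\mathrm E\,\Phi(Q_a,A_a)\lesssim\tau\sigma+\tau^{-209}\epsilon .$$

Let $\rho(A)$ be the sum of the squared moduli of the off-diagonal entries of $\mathcal C$ whose first index is outside $A$.

*Lemma 3 (Splicing Two Bases):* Let $\mathcal C$ be cumulant-like of order $n=4$, or real symmetric of order $n\ge4$. For every $Q$ and $A$,

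$$\delta(\mathcal C)\le9n^4\big(\Phi(Q,A)+\rho(A)\big).$$

*Proof of Lemmas 1–3:* See Appendix A. ■

*End of the proof of Theorem 1:* All terms of (5) are invariant under a change of basis. We may thus assume that the canonical basis is optimal, so that $\|\mathcal R\|^2=\delta(\mathcal C)$. Choose $Q_a$ optimal for $\mathcal C(a)$. A measurable choice exists because the cost is continuous and the set of bases is compact. Then $\epsilon=\delta_{\rm ind}$.

Since $\Pr(|a_k|<\tau)\le\tau$, we have $\mathrm E\rho(A_a)\le\tau\delta(\mathcal C)$. Averaging Lemma 3 over $a$ and using Lemma 2 gives

$$\delta(\mathcal C)\le K_0\big(\tau\,\delta(\mathcal C)+\tau^{-209}\epsilon\big) \tag{7}$$

with an absolute constant $K_0\ge1$. Take $\tau=1/(2K_0)$ and move the first term to the left. ■

### C. Properties

*1) Higher Orders:* Third-order slices also control real cumulants of any higher order. Let $\mathcal C(a_1,\dots,a_r)$ denote the contraction of $r$ indices.

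*Theorem 2 (Any Order):* For each $n\ge4$ there is a constant $K_n$ such that every real symmetric tensor of order $n$, in every dimension, satisfies

$$\mathrm E\,\delta\big(\mathcal C(a_1,\dots,a_{n-3})\big)\le\delta(\mathcal C)\le K_n\,\mathrm E\,\delta\big(\mathcal C(a_1,\dots,a_{n-3})\big),$$

where the $a_r$ are independent standard Gaussian vectors.

*Proof:* See Appendix A. ■

One more contraction gives a symmetric matrix, whose residual is zero. Three is therefore the lowest slice order for which such a theorem can hold.

*2) Size of the Constant:* The constant obtained from (7) is too large for numerical use. For small perturbations of an exact real model, the best constant can be found.

*Theorem 3 (Small Perturbations):* Let $\mathbb F=\mathbb R$ and $\mathcal C_h=\sum_i\kappa_ie_i^{[4]}+h\mathcal G$, with all $\kappa_i\ne0$ and $\mathcal G$ fixed and symmetric. As $h\to0$, the quantities $\delta_{\rm sim}/h^2$ and $\delta_{\rm ind}/h^2$ have limits $\ell_{\rm sim}$ and $\ell_{\rm ind}$, and

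$$\ell_{\rm ind}\le\ell_{\rm sim}\le2\,\ell_{\rm ind}.$$

For every $J\ge2$ there are examples with $\ell_{\rm sim}=2\ell_{\rm ind}>0$.

*Proof:* See Appendix A. ■

### D. Examples

The factor 2 does not hold globally. Take the real symmetric tensor with $J=2$, $\mathcal C_{1111}=3$, $\mathcal C_{1122}=1$, $\mathcal C_{2222}=-1$, and $\mathcal C_{1112}=\mathcal C_{1222}=0$. By [1, eqs. (7)–(14)], the residual of $\mathcal C(a)$ after a rotation by $\theta$ is

$$3a_1^2+3a_2^2+6a_1a_2\sin4\theta .$$

Thus $\delta_{\rm sim}=6$ and $\delta_{\rm ind}=6-12/\pi$, so $K\ge\pi/(\pi-2)>2.75$.

It is also essential that the slices come from a cumulant-like tensor. Consider the real symmetric $(2\times2\times2)$ tensors with

$$\mathcal T_{111}=\mathcal T_{122}=a_1,\qquad \mathcal T_{112}=0,\qquad \mathcal T_{222}=a_2 .$$

One matrix slice is $a_1I$, so the matrix slices commute and every member is diagonalizable [5, Prop. 12]. However, $a=(0,1)$ requires the canonical basis, while $a=(1,0)$ requires a rotation by $\pi/4$. For this linear family, the individual residual is zero and the simultaneous residual is positive. Such families are known as pairs of compatible associative products [13].

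## IV. CONCLUSION

For a fourth-order cumulant, requiring one rotation for all third-order slices increases the mean least-squares residual by at most a universal factor. The maximal diagonalization of a single random third-order slice therefore measures, in expectation and up to that factor, the residuals of both STOTD and Comon's method. Matrix slices have no such property. For real data, the factor between the two slice criteria is 2 in the small-perturbation limit of Theorem 3 and exceeds 2.75 in general. Its best global value remains open.

## APPENDIX A
## PROOFS

*Preliminaries:* Put $P_i=q_iq_i^H$ and $[X,Y]=XY-YX$. For a matrix $M$ and $S=\sum_i\pm P_i$, direct calculation gives

$$\sum_i\|[P_i,M]\|^2=2\|\mathrm{off}_QM\|^2,\quad \|[S,M]\|\le2\|\mathrm{off}_QM\|,\quad \|[P_i,P_j']\|^2=2\pi_{ij}. \tag{8}$$

For any basis $(u_k)$ and scalars $\mu_k$, we also have

$$\Big\|\mathrm{off}_Q\sum_k\mu_ku_ku_k^H\Big\|^2\le2\sum_k|\mu_k|^2\Big(1-\sum_i|q_i^Hu_k|^4\Big). \tag{9}$$

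Indeed, $m_{kl}=\sum_i|q_i^Hu_k|^2|q_i^Hu_l|^2$ is a symmetric stochastic matrix. The left side equals $\frac12\sum_{k\ne l}m_{kl}|\mu_k-\mu_l|^2$, which is at most $2\sum_k|\mu_k|^2(1-m_{kk})$.

For a standard Gaussian scalar $g$, we use

$$\Pr(|g|<s)\le s,\qquad \Pr(|g|>L)\le L^{-2},\qquad \mathrm E\,|g|^2\mathbf 1_{|g|>L}\le3L^{-2}.$$

Let $\kappa_k=\mathcal C_{kkkk}$, which is real, and $\alpha_{ik}=|q_i^He_k|^2$. The error attached to coordinate $k$ is

$$\xi_k(a)=\big\|\mathcal D_a[e_k]-\kappa_ka_k^*e_ke_k^H\big\|^2=\big\|\mathcal R(a)[e_k]-\mathcal E_a[e_k]\big\|^2 .$$

Note that $\mathcal D_a[b]=\sum_i\lambda_i(q_i^Hb)P_i$. Multiply the first difference on the left by $I-e_ke_k^H$, or apply $\mathrm{off}_{Q_a}$ to it. This gives, respectively,

$$\sum_i\lambda_i^2\alpha_{ik}(1-\alpha_{ik})\le\xi_k(a), \tag{10}$$

$$\kappa_k^2|a_k|^2\Big(1-\sum_i\alpha_{ik}^2\Big)\le\xi_k(a). \tag{11}$$

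The Gaussian quadratic form $\|\mathcal R(a)[e_k]\|^2$ has second moment at most three times its squared mean, and these means sum to $\|\mathcal R\|^2$. By the Cauchy–Schwarz inequality, for arbitrary events $\Omega_k$ of probability at most $\vartheta$,

$$\sum_k\mathrm E\,\xi_k(a)\le2\sigma,\qquad \sum_k\mathrm E\,\xi_k(a)\mathbf 1_{\Omega_k}\le2\epsilon+2\sqrt{3\vartheta}\,\sigma. \tag{12}$$

The events need not be independent of $a$.

*Lemma 1:*

*Proof:* Let $a,b,c,d$ be independent standard Gaussian vectors, and fix $0<t\le1$.

*Step 1: polarization.* Let $H_{xy}$, $\Delta_{xy}$, and $F_{xy}$ be the Hermitian parts of $\mathcal C(x)[y]$, $\mathcal D_x[y]$, and $\mathcal E_x[y]$. By (6), $H_{xy}$ is symmetric and real-bilinear in $(x,y)$. The matrices $\Delta_{xy}$ with a common first argument commute. If $x,y$ are independent standard Gaussian vectors, then $\mathrm E\|F_{xy}\|^2\le\epsilon$.

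With $v_\pm=(x\pm z)/\sqrt2$, define

$$W(x,z;y)=[H_{v_+y},H_{v_+d}]-[H_{v_-y},H_{v_-d}]=[H_{xy},H_{zd}]+[H_{zy},H_{xd}].$$

The symmetry of $H$ gives

$$2[H_{ab},H_{cd}]=W(a,c;b)+W(b,c;a)-W(a,b;c). \tag{13}$$

The right side consists of six commutators $[H_{vy},H_{vd}]$. In each of them, $v,y,d$ are independent standard Gaussian vectors.

*Step 2: a test matrix.* Let $B$ be the set of $k$ for which both $|a_k|$ and $|c_k|$ lie in $[t,1/t]$, and let $\Pi$ be the corresponding coordinate projector. Then $\Pr(k\notin B)\le4t$. Put $\gamma_i=\mathrm{Re}(q_i^Hb)$, $\gamma_j'=\mathrm{Re}(q_j'^Hd)$, and

$$S=\sum_i\mathrm{sign}(\gamma_i)P_i,\qquad S'=\sum_j\mathrm{sign}(\gamma'_j)P'_j,\qquad Y=\Pi[S,S']\Pi .$$

The spectral norm of $Y$ is at most 2. We claim that, for distinct $x,y$ among $a,b,c,d$,

$$\mathrm E\|[Y,H_{xy}]\|^2\lesssim t^{-6}\sigma. \tag{14}$$

The part of $H_{xy}$ that comes from $\mathcal R$ contributes $\lesssim\sigma$. The other part is $\Lambda=\mathrm{diag}(\kappa_k\mathrm{Re}(x_k^*y_k))$, which commutes with $\Pi$. Therefore $[Y,\Lambda]=\Pi[[S,S'],\Pi\Lambda]\Pi$, and (8) gives

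$$\|[Y,\Lambda]\|\le4\|\mathrm{off}_{Q_a}(\Pi\Lambda)\|+4\|\mathrm{off}_{Q_c}(\Pi\Lambda)\|.$$

For $k\in B$ we have $\mathrm E_{b,d}|x_ky_k|^2\le t^{-4}\le t^{-6}|a_k|^2$. By (9) and (11),

$$\mathrm E_{b,d}\|\mathrm{off}_{Q_a}(\Pi\Lambda)\|^2\le2t^{-6}\sum_k\xi_k(a).$$

The same holds with $c$ in place of $a$, so (12) proves (14).

*Step 3: removing the errors.* For Hermitian matrices $H=\Delta+F$ and $\tilde H=\tilde\Delta+\tilde F$,

$$[H,\tilde H]-[\Delta,\tilde\Delta]=[H,\tilde F]+[F,\tilde H]-[F,\tilde F].$$

The inner product of this expression with $Y$ has modulus at most

$$\|[Y,H]\|\,\|\tilde F\|+\|[Y,\tilde H]\|\,\|F\|+4\|F\|\,\|\tilde F\|.$$

Apply this to the seven commutators in (13). By bilinearity, (14) covers all the matrices $H$ involved. The six commutators $[\Delta_{vy},\Delta_{vd}]$ vanish. Since $\epsilon\le\sigma$, the Cauchy–Schwarz inequality gives

$$\big|\mathrm E\langle Y,[\Delta_{ab},\Delta_{cd}]\rangle\big|\lesssim t^{-3}\sqrt{\epsilon\sigma}.$$

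Now $\Delta_{ab}=\sum_i\lambda_i\gamma_iP_i$ and $\Delta_{cd}=\sum_j\lambda_j'\gamma_j'P_j'$. Given $a$ and $c$, all $\gamma_i,\gamma_j'$ are independent centered Gaussians of variance 1 (real case) or 1/2 (complex case). Averaging over $b,d$ removes all cross terms and leaves a common factor $(\mathrm E|\gamma_1|)^2\ge1/\pi$. Hence

$$\mathrm E\sum_{i,j}\lambda_i\lambda_j'\,\|\Pi[P_i,P_j']\Pi\|^2\lesssim t^{-3}\sqrt{\epsilon\sigma}. \tag{15}$$

*Step 4: removing the projector.* Fix $k$, and write $P_ie_k=\alpha_{ik}e_k+\nu_i$ and $P_j'e_k=\alpha'_{jk}e_k+\nu_j'$. Then $\|\nu_i\|^2=\alpha_{ik}(1-\alpha_{ik})$, likewise for $\nu'_j$, and

$$[P_i,P_j']e_k=(P_i-\alpha_{ik}I)\nu_j'-(P_j'-\alpha_{jk}'I)\nu_i .$$

For any vector $\nu$, we have $\sum_i\|(P_i-\alpha_{ik}I)\nu\|^2\le(1+\sum_i\alpha_{ik}^2)\|\nu\|^2\le2\|\nu\|^2$. So (10) yields

$$\sum_{i,j}\min(\lambda_i,\lambda_j')^2\,\|[P_i,P_j']e_k\|^2\le4\xi_k(a)+4\xi_k(c). \tag{16}$$

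Because $[P_i,P_j']$ is skew-Hermitian,

$$2\pi_{ij}\le\|\Pi[P_i,P_j']\Pi\|^2+2\sum_{k\notin B}\|[P_i,P_j']e_k\|^2 .$$

Together with (12), (15), and (16), this gives $\Gamma\lesssim t^{-3}\sqrt{\epsilon\sigma}+\sqrt t\,\sigma$. Take $t=(\epsilon/\sigma)^{1/7}$, or let $t\to0$ if $\epsilon=0$. ■

*Lemma 2:*

*Proof:* We have $\Phi(Q_a,A_a)=\mathrm E_c\sum_{k\in A_a}\|\mathrm{off}_{Q_a}\mathcal C(c)[e_k]\|^2$. Split $\mathcal C(c)=\mathcal D_c+\mathcal E_c$ and apply (9) to $\mathcal D_c[e_k]$. This gives

$$\mathrm E\,\Phi\le2\epsilon+4\,\mathrm E\sum_{i,j}\lambda_j'^2w_j\pi_{ij},\qquad w_j=\sum_{k\in A_a}\alpha'_{jk}\le1. \tag{17}$$

To use Lemma 1, we must compare $\lambda'_j$ with $\lambda_i$. Put $g_i=q_i^Hc$ and $g_j'=a^Hq_j'$. Given $a$, each $g_i$ is standard Gaussian. Given $c$, so is each $g_j'$. By (6),

$$\mathrm E\sum_{i,j}p_{ij}|\lambda_ig_i-\lambda_j'g_j'|^2=\mathrm E\big\|\mathcal D_a[c]-\mathcal D_c[a]^H\big\|^2\le4\epsilon. \tag{18}$$

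Set $s=\tau^3$ and $L=\tau^{-4}$. We divide the pairs $(i,j)$ into four classes and bound the expected contribution of each to the sum in (17).

*a) Pairs with $|g_j'|<s$.* Condition on $c$. The vector $a^\perp=a-P_j'a$ is independent of $g_j'$, and its $k$th entry has variance $1-\alpha'_{jk}$. If $|g_j'|<s$ and $|a_k|\ge\tau$, then $|a_k^\perp|\ge\tau/2$. Consequently,

$$\mathrm E_a\,w_j\mathbf 1_{|g_j'|<s}\le4s\tau^{-2}\sum_k\alpha'_{jk}(1-\alpha'_{jk}).$$

Since $\sum_i\pi_{ij}\le1$, (10) and (12) bound the contribution by $8s\tau^{-2}\sigma$.

*b) Other pairs with $|\lambda_ig_i-\lambda_j'g_j'|\ge s\lambda_j'/2$.* Since $\pi_{ij}\le p_{ij}$, (18) bounds the contribution by $16s^{-2}\epsilon$.

Every remaining pair satisfies

$$\lambda_j'\le2\lambda_i|g_i|/s. \tag{19}$$

*c) Remaining pairs with $|g_i|\le L$.* Here $\lambda_j'\le(2L/s)\min(\lambda_i,\lambda_j')$, so the contribution is at most $4L^2s^{-2}\Gamma$.

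*d) Remaining pairs with $|g_i|>L$.* Put $\hat P_i=e_ke_k^H$ if $\alpha_{ik}>1/2$ for some $k$, and $\hat P_i=0$ otherwise. In both cases,

$$\|P_i-\hat P_i\|^2\le2\big(1-\max_k\alpha_{ik}\big)\le2\sum_k\alpha_{ik}(1-\alpha_{ik}).$$

By (8),

$$\pi_{ij}\le\|[P_i-\hat P_i,P_j']\|^2+\|[\hat P_i,P_j']\|^2 .$$

For the first term, use (19) and sum over $j$ by (8). Then average over $c$ and use (10) and (12). The contribution is at most

$$16s^{-2}\,\mathrm E\sum_{i,k}\lambda_i^2\alpha_{ik}(1-\alpha_{ik})\,|g_i|^2\mathbf 1_{|g_i|>L}\lesssim s^{-2}L^{-2}\sigma .$$

For the second term, note that each $k$ has at most one $i$ with $\alpha_{ik}>1/2$. Let $\Omega_k$ be the event that this $i$ exists and $|g_i|>L$. Since $i$ is determined by $a$, we have $\Pr(\Omega_k)\le L^{-2}$. Also, (10) gives $\sum_j\lambda_j'^2\|[e_ke_k^H,P_j']\|^2\le2\xi_k(c)$. By (12), the contribution is at most

$$2\sum_k\mathrm E\,\xi_k(c)\mathbf 1_{\Omega_k}\lesssim\epsilon+\sigma/L .$$

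Adding the four classes gives $\mathrm E\Phi\lesssim\tau\sigma+\tau^{-6}\epsilon+\tau^{-14}\Gamma$. Finally, by Lemma 1,

$$\tau^{-14}\Gamma\lesssim(\tau\sigma)^{13/14}(\tau^{-209}\epsilon)^{1/14}\le\tau\sigma+\tau^{-209}\epsilon.\qquad\blacksquare$$

*Lemma 3:*

*Proof:* By symmetry, $\rho=\rho(A)$ is unchanged if "first index" is replaced by any other index. Let $\mathcal C'$ retain the entries of $\mathcal C$ whose third index is in $A$. Let $\mathcal C_A$ retain those with all indices in $A$. The entries on which they differ are off-diagonal, so $\|\mathcal C'-\mathcal C_A\|^2\le n\rho$.

In the basis $Q$, the entries of $\mathcal C'$ whose first two indices differ have squared norm $\Phi$. For $\mathcal C_A$, that squared norm is thus at most $2\Phi+2n\rho$. Since $\mathcal C_A$ has the symmetries of $\mathcal C$, the same bound holds for all pairs of positions in the real case. In the complex case it holds for the pairs $(1,2)$, $(1,3)$, and $(4,2)$. Every off-diagonal entry has differing indices in one of $n-1$ such pairs. Hence

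$$\eta^2:=\|\mathrm{off}_Q\mathcal C_A\|^2\le2n(\Phi+n\rho).$$

It remains to move the basis into the coordinate subspace $\mathbb F^A$. Let $\Pi$ project onto this subspace, and put $m=|A|$. Write the diagonal part of $\mathcal C_A$ as $\sum_i\mu_iq_i^{[n]}$, with $|\mu_1|\ge|\mu_2|\ge\cdots$. The numbers $\beta_i=\|(I-\Pi)q_i\|^2$ lie in $[0,1]$ and sum to $J-m$. Applying $I-\Pi$ to the first index annihilates $\mathcal C_A$. Therefore

$$\sum_{i>m}|\mu_i|^2\le\sum_i|\mu_i|^2\beta_i\le\eta^2 .$$

By the polar decomposition, a real linear function on the $m\times m$ contractions attains its maximum at an orthogonal (unitary) matrix. Comparing with the contraction $(\Pi q_1,\dots,\Pi q_m)$, we find a basis $u_1,\dots,u_m$ of $\mathbb F^A$ such that

$$\sum_{i\le m}|\mu_i|^2\,\mathrm{Re}(q_i^Hu_i)\ge\sum_{i\le m}|\mu_i|^2(1-\beta_i).$$

Thus $\sum_{i\le m}|\mu_i|^2\|u_i-q_i\|^2\le2\eta^2$.

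In $\sum_{i\le m}\mu_iq_i^{[n]}$, replace $q_i$ by $u_i$ one position at a time. Each of the $n$ changes is a sum of mutually orthogonal terms, with norm at most $\sqrt2\,\eta$. It follows that

$$\Big\|\mathcal C_A-\sum_{i\le m}\mu_iu_i^{[n]}\Big\|\le(2+\sqrt2\,n)\eta\le2n\eta .$$

Complete the $u_i$ with the vectors $e_k$, $k\notin A$. The off-diagonal entries with some index outside $A$ have squared norm at most $n\rho$. So $\delta(\mathcal C)\le4n^2\eta^2+n\rho\le9n^4(\Phi+\rho)$. ■

*Theorem 2:*

*Proof:* Gaussian contraction preserves the expected squared norm, and it preserves diagonality in any basis. This gives the first inequality. For the second, it suffices by iteration to prove $\delta(\mathcal C)\le K_n'\,\mathrm E\,\delta(\mathcal C(a))$. The case $n=4$ is Theorem 1.

For $n>4$, let the canonical basis be optimal for $\mathcal C$, let $Q_a$ be optimal for $\mathcal C(a)$, and put $\epsilon=\mathrm E\,\delta(\mathcal C(a))$. Contract $\mathcal C$ with $n-4$ further independent Gaussian vectors, collected in $w$. Apply Lemma 2 to the resulting fourth-order tensor, keeping the same bases $Q_a$. Its associated quantities satisfy

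$$\mathrm E_w\epsilon^w\le\epsilon,\qquad \mathrm E_w\sigma^w\le\delta(\mathcal C)+\epsilon,\qquad \mathrm E_w\Phi^w(Q_a,A_a)=\Phi(Q_a,A_a).$$

Averaging over $w$ and applying Lemma 3 gives (7), with $K_0$ depending only on $n$. Conclude as before. ■

*Theorem 3:*

*Proof:* For almost every $a$, all weights $\kappa_ia_i$ are nonzero. The unperturbed slice is then diagonalized only by signed permutations, since orthogonal decompositions of order three are unique [5, Prop. 7].

Consider a rotation $\exp(h\Omega)$, with $\Omega=(\omega_{ij})$ skew-symmetric. The entries $iij$ and $ijj$ of the rotated slice have first-order coefficients

$$\mathcal G(a)_{iij}+\kappa_ia_i\omega_{ij},\qquad \mathcal G(a)_{ijj}-\kappa_ja_j\omega_{ij}. \tag{20}$$

Each occurs three times. Entries with three distinct indices do not depend on $\Omega$ to first order.

The dependence on $\Omega$ in (20) is injective, so optimal rotations lie within $O(h)$ of a signed permutation. This is also true for the simultaneous problem. The limits are therefore the values of the linear least-squares problems defined by (20), where $\Omega$ may depend on $a$ only in the individual case. Limit and expectation can be exchanged because $h^{-2}\delta(\mathcal C_h(a))\le\|\mathcal G(a)\|^2$.

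For $i<j$, put $x=\kappa_j\mathcal G_{iiij}+\kappa_i\mathcal G_{ijjj}$ and $y=\mathcal G_{iijj}$. With sums over ordered triples of distinct $i,j,k$, put

$$D=\sum_{i,j,k}\sum_l\mathcal G_{ijkl}^2,\qquad U=3\sum_{i,j,k}\mathcal G_{iijk}^2 .$$

The terms of $D$ with $l\in\{i,j,k\}$ sum to $U$, so $U\le D$. Minimizing over a constant $\Omega$ gives

$$\ell_{\rm sim}=D+U+3\sum_{i<j}S_{ij},\qquad S_{ij}=\frac{x^2}{\kappa_i^2+\kappa_j^2}+2y^2 .$$

Now minimize for each $a$, and apply Jensen's inequality to the coordinates other than $a_i,a_j$. This gives

$$\ell_{\rm ind}\ge D+3\sum_{i<j}I_{ij},\qquad I_{ij}=\mathrm E\,\frac{\big(xa_ia_j+y(\kappa_ia_i^2+\kappa_ja_j^2)\big)^2}{\kappa_i^2a_i^2+\kappa_j^2a_j^2}. \tag{21}$$

The cross term is odd in $a_i$ and has mean zero. Integration in polar coordinates gives

$$\mathrm E\,\frac{a_i^2a_j^2}{\kappa_i^2a_i^2+\kappa_j^2a_j^2}=\frac1{(|\kappa_i|+|\kappa_j|)^2}.$$

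Moreover,

$$(\kappa_ia_i^2+\kappa_ja_j^2)^2=(\kappa_i^2a_i^2+\kappa_j^2a_j^2)(a_i^2+a_j^2)-(\kappa_i-\kappa_j)^2a_i^2a_j^2 .$$

Hence

$$I_{ij}=\frac{x^2-(\kappa_i-\kappa_j)^2y^2}{(|\kappa_i|+|\kappa_j|)^2}+2y^2\ge\frac12S_{ij}.$$

Together with $U\le D$, this proves $\ell_{\rm sim}\le2\ell_{\rm ind}$.

For equality, take $\kappa_1\kappa_2<0$. Let $\mathcal G_{1122}$ and its permutations equal 1, and let all other entries vanish. Then (21) is an equality, $\ell_{\rm sim}=6$, and $\ell_{\rm ind}=3$. ■

## REFERENCES

[1] L. De Lathauwer, B. De Moor, and J. Vandewalle, "Independent component analysis and (simultaneous) third-order tensor diagonalization," *IEEE Trans. Signal Processing*, vol. 49, pp. 2262–2271, 2001.

[2] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, pp. 287–314, 1994.

[3] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *Proc. Inst. Elect. Eng. F*, vol. 140, pp. 362–370, 1993.

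[4] E. Robeva, "Orthogonal decomposition of symmetric tensors," *SIAM J. Matrix Anal. Appl.*, vol. 37, 2016; arXiv:1409.6685.

[5] A. Boralevi, J. Draisma, E. Horobeţ, and E. Robeva, "Orthogonal and unitary tensor decomposition from an algebraic perspective," *Israel J. Math.*, vol. 222, 2017. Numbering as in arXiv:1512.08031.

[6] P. Koiran and S. Saha, "Black box absolute reconstruction for sums of powers of linear forms," arXiv:2110.05305.

[7] V. Kuleshov, A. Chaganty, and P. Liang, "Tensor factorization via matrix factorization," in *Proc. AISTATS*, 2015.

[8] H. He and D. Kressner, "Randomized joint diagonalization of symmetric matrices," *SIAM J. Matrix Anal. Appl.*, vol. 45, 2024.

[9] C. Mu, D. Hsu, and D. Goldfarb, "Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015; arXiv:1705.10404.

[10] A. Auddy and M. Yuan, "Perturbation bounds for (nearly) orthogonally decomposable tensors," arXiv:2007.09024.

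[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "Quantum soundness of testing tensor codes," *Discrete Analysis*, 2022.

[12] M. de la Salle, "Orthogonalization of positive operator valued measures," *C. R. Math.*, vol. 360, 2022.

[13] A. Odesskii and V. Sokolov, "Algebraic structures connected with pairs of compatible associative algebras," arXiv:math/0512499.
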